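# A Short Proof of the Absence of Barren Plateaus in Quantum Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum convolutional neural networks (QCNNs) are among the few quantum learning models whose gradients are provably not exponentially small at random initialization. Pesah et al. established this by integrating the circuit with the Weingarten calculus and organizing the resulting terms into graphs. In this work we give an elementary proof of their theorem, for arbitrary input data and with better constants. One use of convexity removes every qubit outside the differentiated gate. What remains are two quantities attached to $4\times4$ matrices, and each loses at most a factor of $5$ per gate along a path through the circuit. The only second moment we need follows from symmetry. We also identify the sum over graph paths in the original bound as one of these two quantities, so the graphs never have to be built.

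## I. Introduction

A neural network can be trained by gradient descent only if its gradients are large enough to detect. This requirement is especially severe for quantum neural networks, where each derivative is estimated from finitely many measurements. For many randomly initialized circuits the variance of the gradient is exponentially small in the number $n$ of qubits, a situation known as a *barren plateau* [1, 2].

The QCNN [3, 4] discards half of its qubits after each layer and therefore has logarithmic depth. Pesah, Cerezo, Wang, Volkoff, Sornborger and Coles [5] proved that it has no barren plateau when its gates are independent $2$-designs and the data carry a local signal. They start from an exact variance formula [2] and evaluate it with their Graph Recursion Integration Method (GRIM). This involves three types of modules, computer-assisted integration, recursively defined tables of coefficients, and a separate analysis of the backward light-cone.

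Other routes to such bounds have since appeared. Uvarov and Biamonte [6] propagate two copies of a Pauli string through the circuit and follow a causal path of gates. Napp [7] expresses the second moment of the cost through a random walk on $n$-bit strings, in which a factor $1/5$ per gate also occurs. Closest to the present work, Zhang, Liu and Zhang [8] bound the gradient variance of any circuit of local $2$-designs in terms of paths, and recover polynomial scaling for QCNNs. The main statements of these three papers concern the all-zero input. Mele et al. [9] obtain related bounds by passing to Clifford gates and fixing some of them. Hierarchical circuits have also been treated with the ZX-calculus [10, 11] and with doubled transfer channels [12].

These arguments first represent the second moment of the whole circuit and then select or evaluate terms. Here we discard the unwanted part of the derivative *before* squaring it. After that step we only have to follow the size of one two-qubit marginal from gate to gate. We need no two-copy operators, Weingarten formula, Clifford group or random walk.

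Several ingredients are borrowed. Following a path of gates is an idea of Refs. [5, 6, 8], and the product form of Proposition 1 comes from Ref. [5]. Lemma 1 is a standard fact about random gates, used for example in Ref. [13]. Conditioning has been used in a different way to compare cost and gradient variances [14]. Our contribution is the reduction to marginals, the short proof it gives, and the evaluation of the GRIM path sum.

Section II fixes the setting, Sec. III states the results, and Sec. IV discusses them. The complete proof is in Appendices 1–3. Appendix 4, which the proof does not use, explains two points in the reading of the original statement.

## II. Theoretical Framework

### A. The QCNN architecture

The network acts on $n=2^{L+1}$ qubits. As in Ref. [5], layers are numbered from the output, so layer $L$ acts first. Layer $\ell\geq1$ has $2^{\ell+1}$ active qubits and consists of three steps.

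- The *first sub-layer* applies gates to positions $(2,3),(4,5),\dots$
- The *second sub-layer* applies gates to positions $(1,2),(3,4),\dots$
- *Pooling* applies a controlled unitary to each pair $(2j-1,2j)$. One qubit of the pair becomes position $j$ of the next layer, and the other is never acted on again.

A fully connected gate $F$ acts on the last two qubits. We write $V$ for the unitary of the whole circuit.

### B. Cost function

The cost is
$$C=\mathrm{Tr}[V\sigma V^\dagger\widetilde O],\qquad \widetilde O=O\otimes\mathbb 1,$$
where $O$ is a Hermitian operator on the two output qubits. The operator $\sigma$ is a real linear combination of training states, and we assume only that it is Hermitian.

For a pair of qubits $u$, the *marginal* $A_u$ of an operator $A$ is its partial trace over all other qubits. Let $\mathcal P$ be the set of the $15$ non-identity two-qubit Pauli operators. We measure the size of a Hermitian two-qubit operator by
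$$\varepsilon(A)=\mathrm{Tr}[A^2]-\frac{\mathrm{Tr}[A]^2}{4}=\frac14\sum_{P\in\mathcal P}\mathrm{Tr}[AP]^2. \tag{1}$$
This is the quantity $\varepsilon_A$ of Ref. [5].

### C. Ansatz and variance of the cost

Let the parameter $\theta_\mu$ belong to a gate $W$ acting on the pair $w$, and let it enter through $e^{-i\theta_\mu H}$ with $H$ Hermitian. Splitting $W$ at this factor gives $W=W_BW_A$ and $\partial_\mu W=-iW_BHW_A$.

Write $V=V_RWV_L$, where $V_R$ consists of the gates in the forward light-cone of $W$. Set
$$\tau=V_L\sigma V_L^\dagger,\qquad K=V_R^\dagger\widetilde OV_R,\qquad \Omega=\frac{K_w}{2^{n-2}} .$$
Thus $\tau_w$ and $\Omega$ are the data and the observable as seen on the two qubits of $W$. Differentiating the cost gives
$$\partial_\mu C=i\,\mathrm{Tr}\Big[W_A\tau W_A^\dagger\,\big[H,\,W_B^\dagger KW_B\big]\Big]. \tag{2}$$
We denote averages over the initialization by $\langle\cdot\rangle$, and we seek a lower bound on $\mathrm{Var}[\partial_\mu C]$.

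### D. Haar-distributed unitaries

Our assumption is that of Ref. [5]: $W_A$, $W_B$ and all other convolutional and fully connected gates are independent $2$-designs. This means that their moments of degree at most $(2,2)$ agree with those of the Haar measure on $U(4)$. The pooling unitaries are fixed or independent of these gates.

Our statements involve only such moments, so we may take the gates to be Haar distributed. A Haar gate keeps its distribution when multiplied on either side by a fixed unitary. We therefore absorb each pooling unitary into the gate before it (into $W_B$ if that gate is $W$).

## III. Main results

### A. Reduction to two-qubit marginals

The first step bounds the variance in terms of the two marginals.

**Proposition 1.** *We have $\langle\partial_\mu C\rangle=0$ and*
$$\mathrm{Var}[\partial_\mu C]\geq\frac{8}{225}\,\varepsilon(H)\,\langle\varepsilon(\Omega)\rangle\,\langle\varepsilon(\tau_w)\rangle .$$

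The reason is that a Pauli operator inserted on a wire outside $w$ is absorbed by a neighboring gate. Averaging over all such insertions traces those wires out, and averaging cannot increase a second moment.

The second step bounds both marginals by the same argument. A *chain of length $m$* is a sequence of gates $G_0,\dots,G_m$ in which $G_k$ is the next gate after $G_{k-1}$ on one of the qubits of $G_{k-1}$. An *input gate* is a gate that comes first on both of its qubits.

**Proposition 2.**

*(a) If a chain of length $m$ leads from an input gate on the pair $u$ to $W$, then $\langle\varepsilon(\tau_w)\rangle\geq5^{-m}\varepsilon(\sigma_u)$.*

*(b) If a chain of length $m'$ leads from $W$ to $F$, then $\langle\varepsilon(\Omega)\rangle\geq5^{-m'}\varepsilon(O)$.*

### B. Trainability of the QCNN

Call $u$ an *input pair of $W$* if a gate in the first sub-layer of layer $L$ acts on $u$ and lies in the backward light-cone of $W$. The latter means that a chain, possibly of length zero, leads from that gate to $W$. Let $\sum_g\Lambda_g$ be the sum over paths in the GRIM graph of $W$, whose definition is recalled in Appendix 2.C.

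**Theorem 1.** *Let $W$ be in the first sub-layer of layer $\ell$, and let $u$ be any input pair of $W$. Then $\varepsilon(O)\sum_g\Lambda_g=\langle\varepsilon(\Omega)\rangle$, and*
$$\mathrm{Var}[\partial_\mu C]\geq\frac{8}{225}\,\frac{\varepsilon(H)\,\varepsilon(O)\,\varepsilon(\sigma_u)}{25^{\,L-\ell}}\sum_g\Lambda_g . \tag{3}$$
*For $W$ in the second sub-layer the same holds, with the right-hand side of (3) divided by $5$.*

For comparison, Theorem 1 of Ref. [5] reads
$$\mathrm{Var}[\partial_\mu C]\geq\frac19\,\frac{\mathrm{Tr}[H^2]\,\varepsilon(O)\,\varepsilon(\sigma_w)}{50^{\,L-\ell+1}}\sum_g\Lambda_g . \tag{4}$$
Two conventions are implicit in (4).

- The generator is traceless, so $\mathrm{Tr}[H^2]=\varepsilon(H)$. This is necessary, because adding a multiple of $\mathbb 1$ to $H$ does not change the cost.
- The wires $w$ are followed back to the input along the "effective light-cone" of Ref. [5], which ends on one particular input pair of $W$ (Appendix 4.B).

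For that pair, the right-hand side of (3) is $16\cdot2^{L-\ell}$ times that of (4). Theorem 1 thus contains the original theorem, and it also covers the second sub-layer and all other input pairs.

The path sum is taken as defined in Ref. [5]. One numerical value quoted there for it needs correcting (Appendix 4.A), and we use none of the quoted values.

**Corollary 1.** *Every convolutional or fully connected gate $W$ has an input pair, and for each such pair $u$,*
$$\mathrm{Var}[\partial_\mu C]\geq\frac{8}{225}\,\frac{\varepsilon(H)\,\varepsilon(O)\,\varepsilon(\sigma_u)}{25^{L}}=\frac89\,\frac{\varepsilon(H)\,\varepsilon(O)\,\varepsilon(\sigma_u)}{n^{\log_225}} .$$

Hence there is no barren plateau whenever $\varepsilon(H)\varepsilon(O)\varepsilon(\sigma_u)\geq1/\mathrm{poly}(n)$. The exponent $\log_225<4.65$ is the same for all positions of the gate.

## IV. Discussion

The trainability guarantee for QCNNs rests on a count: of the $15$ Pauli operators that a random gate treats equally, $3$ live on a given wire. Convexity turns this count into a bound on the gradient. The architecture enters only through the length of a chain. Indeed, Propositions 1 and 2 hold for any circuit of independent two-qubit $2$-designs in which every qubit meets a gate and $O$ acts on the two outputs of a final gate.

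The constant $8/225$ is optimal (Appendix 4.A), but we do not claim this for the rate $25$ per layer. As in Ref. [5], the proof requires independent gates and a linear cost, so it does not cover networks with shared parameters. A gradient bound also does not imply a quantum advantage, and the dominance of local information has been used to simulate QCNNs classically [15].

## Appendix 1: Preliminaries

**Lemma 1.** *On two qubits, let $U$ be Haar distributed, $A$ Hermitian, and $B$ traceless but not necessarily Hermitian. Then*
$$\Big\langle\big|\mathrm{Tr}[UAU^\dagger B]\big|^2\Big\rangle=\frac{\varepsilon(A)\,\mathrm{Tr}[B^\dagger B]}{15}.$$

*Proof.* Put $y_P=\mathrm{Tr}[UAU^\dagger P]$ for $P\in\mathcal P$. By (1), $\sum_Py_P^2=4\varepsilon(A)$. All elements of $\mathcal P$ have the same spectrum and so are unitarily conjugate. Hence the $y_P$ are identically distributed, and $\langle y_P^2\rangle=4\varepsilon(A)/15$.

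For $P\neq Q$, choose a Pauli operator $R$ that anticommutes with $PQ$. The substitution $U\to RU$ changes the sign of $y_Py_Q$, so $\langle y_Py_Q\rangle=0$. Now expand $B=\sum_Pb_PP$ and use $\mathrm{Tr}[B^\dagger B]=4\sum_P|b_P|^2$. ∎

## Appendix 2: Proof of Theorem 1

### A. Variance of the derivative: proof of Proposition 1

The average of $W_A\tau W_A^\dagger$ over $W_A$ commutes with every unitary on $w$, hence with $H$. Therefore (2) has mean zero.

Let $R$ be one of the $4^{n-2}$ Pauli strings on the qubits outside $w$. Let $f_R$ be the derivative for the circuit $V_RWRV_L$, which is (2) with $\tau$ replaced by $R\tau R$. Each single-qubit factor of $R$ can be absorbed into a gate adjacent to it on its wire, and that gate is not $W$. So every $f_R$ has the same distribution as $\partial_\mu C$.

The mean of $R\tau R$ over $R$ is $\tau_w\otimes\mathbb 1/2^{n-2}$. The mean of $f_R$ over $R$ is therefore the two-qubit expression
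$$f=i\,\mathrm{Tr}\big[W_A\tau_wW_A^\dagger\,[H,\Omega']\big],\qquad\Omega'=W_B^\dagger\Omega W_B .$$
By convexity of the square,
$$\mathrm{Var}[\partial_\mu C]=\frac1{4^{n-2}}\sum_R\langle f_R^2\rangle\geq\langle f^2\rangle. \tag{5}$$

Work in an eigenbasis of $H$, with eigenvalues $h_1,\dots,h_4$. Lemma 1 with $U=W_A$ and $B=[H,\Omega']$ gives
$$\langle f^2\rangle_{W_A}=\frac{\varepsilon(\tau_w)}{15}\sum_{j\neq k}(h_j-h_k)^2\,|\Omega'_{jk}|^2 .$$
Lemma 1 with $U=W_B^\dagger$ and $B=|k\rangle\langle j|$ gives $\langle|\Omega'_{jk}|^2\rangle_{W_B}=\varepsilon(\Omega)/15$ for $j\ne k$. Since $\sum_{j\neq k}(h_j-h_k)^2=8\varepsilon(H)$, and $\tau_w$ and $\Omega$ are independent,
$$\langle f^2\rangle=\frac8{225}\,\varepsilon(H)\,\langle\varepsilon(\Omega)\rangle\,\langle\varepsilon(\tau_w)\rangle .\qquad∎$$

### B. The unitaries in $V_L$ and $V_R$: proof of Proposition 2

(a) List the gates in an order of application consistent with $V=V_RWV_L$. Evolve $\sigma$ by all gates listed before $G_k$, and let $A_k$ be its marginal on the qubits of $G_k$. Then $A_0=\sigma_u$, $A_m=\tau_w$, and $A_k$ is independent of $G_k$.

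Let $P$ be one of the three Pauli operators on the qubit linking $G_{k-1}$ to $G_k$. No gate touches this qubit in between, so
$$\mathrm{Tr}[A_kP]=\mathrm{Tr}[G_{k-1}A_{k-1}G_{k-1}^\dagger P].$$
Keep only these three terms in (1) and apply Lemma 1:
$$\langle\varepsilon(A_k)\rangle\geq\frac14\cdot3\cdot\frac4{15}\,\langle\varepsilon(A_{k-1})\rangle=\frac15\,\langle\varepsilon(A_{k-1})\rangle .$$
Iterating proves (a).

(b) Apply (a) to the reversed circuit $V^\dagger$ with input $\widetilde O/2^{n-2}$. There $F^\dagger$ is an input gate receiving the marginal $O$, and $W^\dagger$ receives the marginal $\Omega$. ∎

### C. The sum over paths

This step only translates our bound into the notation of Ref. [5], whose definition we now recall. For bit strings $p,q$ on the qubits outside $w$, let $\Omega_{qp}=\langle q|K|p\rangle$, an operator on $w$. The GRIM graph is a record of an expansion
$$\Big\langle\mathrm{Tr}[\Omega_{qp}\Omega_{q'p'}]-\tfrac14\mathrm{Tr}[\Omega_{qp}]\,\mathrm{Tr}[\Omega_{q'p'}]\Big\rangle=\varepsilon(O)\sum_\gamma a_\gamma\,\delta_{S_\gamma}. \tag{6}$$
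Each walk $\gamma$ contributes a coefficient $a_\gamma$ and a set $S_\gamma$ of crossed qubits. The symbol $\delta_S$ is the indicator that $p=q'$ and $p'=q$ on $S$, while $p=q$ and $p'=q'$ off $S$. The weights $\Lambda_g$ are defined by attaching a factor $1/2$ to each crossed qubit and merging parallel edges, so that
$$\sum_g\Lambda_g=\sum_\gamma a_\gamma\,2^{-|S_\gamma|}.$$

We do not need to know the coefficients. In (6), set $q=p$ and $q'=p'$, and average over independent uniform $p$ and $p'$. The mean of $\Omega_{pp}$ is $\Omega$. The mean of $\delta_S$ is the probability $2^{-|S|}$ that $p$ and $p'$ agree on $S$. Hence
$$\langle\varepsilon(\Omega)\rangle=\varepsilon(O)\sum_g\Lambda_g . \tag{7}$$

### D. General lower bound on the variance

Each step of a chain advances by at least one sub-layer. A chain from the first gate on $u$ to $W$ thus has length at most $2(L-\ell)$ if $W$ is in the first sub-layer, and at most $2(L-\ell)+1$ if it is in the second. Inserting Proposition 2(a) and Eq. (7) into Proposition 1 proves Theorem 1. ∎

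## Appendix 3: Proof of Corollary 1

The gates form $2L+1$ rows, namely the $2L$ sub-layers and $F$. Every gate outside the first row shares a qubit with a gate in the preceding row, so $W$ has an input pair. Every gate other than $F$ passes a qubit to a later gate, so a chain leads from $W$ to $F$.

For any input pair, the two chains in Proposition 2 have total length $m+m'\leq2L$. Propositions 1 and 2 now give the bound, and $25^{L+1}=n^{\log_225}$ gives its second form. ∎

## Appendix 4: Remarks on the original statement

### A. The center module

A *center module* consists of a gate followed by two separate gates, one on each of its qubits. One output of each of the latter is kept, and the other is removed by the normalized partial trace. Feed it a traceless Hermitian operator $A$ on the first gate's pair, with the identity elsewhere, and let $A'$ be the output.

By the proof of Lemma 1, the first gate spreads $\mathrm{Tr}[A^2]$ evenly, on average, over $15$ uncorrelated Pauli components. Six of these act on one qubit and nine on both. Each of the other two gates induces a single-qubit map that fixes $\mathbb 1$. By Lemma 1, this map sends each non-identity Pauli operator to a traceless operator with, on average, $1/5$ of its squared norm. The two maps are independent, so
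$$\langle\mathrm{Tr}[A'^2]\rangle=\frac1{15}\Big(\frac65+\frac9{25}\Big)\mathrm{Tr}[A^2]=\frac{13}{125}\,\mathrm{Tr}[A^2]. \tag{8}$$

Let $W$ be the central gate of the first sub-layer of layer $\ell$. Then $\Omega$ is obtained from $O$ by $\ell$ center modules of the reversed circuit, so (7) gives $\sum_g\Lambda_g=(13/125)^\ell$.

Reference [5] quotes $(28/125)^\ell$ instead. It evaluates $\frac4{25}\big(p_1+\frac25(p_2+p_3)\big)$ with the factors $1,\frac12,\frac12$ for the three contractions $p_i$. Giving $p_1$ the factor $\frac14$ of two crossed qubits yields $13/125$.

The larger value cannot be used in (4). Take $\ell=L$ and $\sigma=\sigma_w\otimes\mathbb 1/2^{n-2}$. Then $\tau=\sigma$, so (5) and (3) are equalities, which also shows that $8/225$ is optimal. The variance is then $16(13/28)^L$ times the right-hand side of (4) evaluated with $28/125$. This ratio is below $1$ for $L\geq4$.

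### B. The input pair

Let $W$ act on positions $(2j,2j+1)$ of layer $\ell<L$. Its qubits come from the gates on $(4j-1,4j)$ and $(4j+1,4j+2)$ of layer $\ell+1$. Both are fed by the gate on $(4j,4j+1)$, and the three gates form a center module. Repeating this construction gives the effective light-cone of Ref. [5], which ends on an input pair $u$ of $W$.

The choice of which qubit a pooling step retains does not affect the variance, because a swap can be absorbed into the preceding gate. If the inner qubits $4j$ and $4j+1$ are retained at each stage, then $w=u$ literally. This is the labeling under which we read (4).

Under other labelings the physical qubits $w=\{a,b\}$ may be far apart. A polynomial bound in terms of their marginal still holds:
$$\langle\varepsilon(\tau_w)\rangle\geq625^{-(L-\ell)}\,\varepsilon(\sigma_w). \tag{9}$$
To prove it, consider a gate $G$ on $\{a,c\}$, with $c\neq b$, applied to the current operator $\rho$. For each Pauli operator $Q$ on $b$, including the identity, let $A_Q$ be the (Hermitian) marginal of $\rho Q$ on $\{a,c\}$. Summing over the three Pauli operators $P$ on $a$, Lemma 1 and (1) give
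$$\sum_P\big\langle\mathrm{Tr}[G\rho G^\dagger PQ]^2\big\rangle_G=\frac45\,\varepsilon(A_Q)\geq\frac15\sum_P\mathrm{Tr}[\rho PQ]^2 .$$
The terms of $\varepsilon(\rho_w)$ with the identity on $a$ do not change. So $G$ costs at most a factor of $5$, and the same holds with $a$ and $b$ exchanged. Gates acting on both or neither of $a,b$ preserve $\varepsilon(\rho_w)$. At most $4(L-\ell)$ gates of $V_L$ touch $w$, which proves (9).

The rate $50$ in (4), however, cannot hold for all labelings. Always retain the even position, and let $W$ act on positions $(2,3)$ of layer $1$, so that $a=2^L$ and $b=3\cdot2^{L-1}$. Take $L\geq3$ and $\sigma=(\mathbb 1+Z_aZ_b)/2^n$.

In layers $L,\dots,3$ the factors $Z_a$ and $Z_b$ pass through disjoint center modules. The eight-qubit state entering layer $2$ is therefore $(\mathbb 1+A\otimes B)/2^8$, with independent operators $A$ on positions $(4,5)$ and $B$ on $(6,7)$. By (8),
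$$\langle\mathrm{Tr}[A^2]\rangle=\langle\mathrm{Tr}[B^2]\rangle=4\,(13/125)^{L-2}.$$
In operator norms $|\partial_\mu C|\leq2\|H\|\|O\|\|A\|\|B\|$, and hence
$$\mathrm{Var}[\partial_\mu C]\leq64\,\|H\|^2\|O\|^2\,(13/125)^{2(L-2)} .$$
Since $(13/125)^2<1/50$, this decays faster than $50^{-L}$, while $\varepsilon(\sigma_w)=1/4$ and $\sum_g\Lambda_g=13/125$ stay fixed. The convention on $w$ is thus needed for (4) itself to be true, and is not a restriction introduced by our proof.
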